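# One Score for Every Attack Strength: Sharp Efficiency Bounds for Split Conformal Prediction Under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction (CP) can be made robust by attacking its calibration data. The model is then trained once, and only a threshold responds to the strength of the attack. The best predictor, however, changes with that strength. We determine how much a single score must lose against *specialists*, the smallest predictors with robust miscoverage $\gamma$ at each strength. The upper bounds hold for every distribution, metric and number of classes: (i) one score matches the average set size of every specialist with robust miscoverage at most $\gamma(2+\log(1/\gamma))$, and the leading term is optimal, including its constant; (ii) one score matches their coverage with sets at most $e$ times larger, and $e$ is optimal; and (iii) when size is measured at the worst input, or on inputs chosen to inflate it, the losses have different orders, which we also determine. Finally, we give a distribution-free bound on the set size produced by cross-entropy adversarial training.

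## 1 Introduction

Conformal prediction turns any score into prediction sets with finite-sample coverage (Vovk et al., 2005). An adversary who perturbs test inputs destroys the exchangeability behind this guarantee. Qian and Xing (2025) study a direct repair: train adversarially, attack the calibration data, and run split CP. Their analysis describes how coverage moves with the calibration and test strengths. It also argues, under a model for the probabilities of incorrect classes, that adversarial training makes the sets smaller.

The appeal of this pipeline is that the attack strength need not be known during training. In their experiments, a model trained at strength $4/255$ is recalibrated at $8/255$ and at $16/255$. But recalibration only moves a threshold, so the resulting sets are nested. The optimal sets need not be nested. Against a weak attack it may be cheapest to cover one group of examples, and against a strong attack to give that group up and cover another.

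This raises a basic question. Can one score, after recalibration alone, compete with the best predictor at every attack strength? We show that it can, and we find the price. Our contributions are as follows:

- We construct one score whose average set size is no larger than that of any specialist at its own strength. Miscoverage rises from $\gamma$ to $(1+o(1))\gamma\log(1/\gamma)$. No training method can do better, even for data on the real line (Theorem 1).
- If miscoverage may not rise at all, the optimal size factor is exactly $e$ (Theorem 2). Enlarging one cleanly calibrated predictor by a robustness certificate cannot achieve any constant factor (Proposition 2).
- We find the optimal orders for two notions of size that account for attacks on the size itself (Theorems 3 and 4).
- We compare cross-entropy adversarial training with the best possible robust predictor, with no assumption on the distribution (Theorem 5).

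## 2 Related Work

### 2.1 Adversarial training

Adversarial training minimizes a worst-case loss at a chosen radius (Madry et al., 2018). Tsipras et al. (2019), Zhang et al. (2019) and Javanmard et al. (2020) show that clean and robust accuracy can conflict. Wang et al. (2020) address this conflict empirically, by giving the network a trade-off parameter as an input. Bhagoji et al. (2021) characterize the optimal adversarial cross-entropy for two classes at a fixed radius. Our results bound how severe the conflict can be for prediction sets, over all radii at once.

### 2.2 Adversarially robust conformal prediction

Without attacks, thresholding the true class probabilities gives the smallest sets at every coverage level (Sadinle et al., 2019). Under attack, coverage can be certified by smoothing (Gendler et al., 2022; Yan et al., 2024; Zargarbashi et al., 2025, 2026) or by Lipschitz bounds (Massena et al., 2025). Yan et al. (2024) and Bao et al. (2025) also train for small robust sets. We know of no earlier guarantee that compares one score with the optimal predictor at every strength.

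The correspondence between scores and nested sets follows Gupta et al. (2022). Gasparin and Ramdas (2024) merge several prediction sets into one by voting, whereas we need a whole nested family.

The closest mathematical work is on incremental approximation (Lin et al., 2010) and online bidding (Chrobak et al., 2008). Randomized doubling and its constant $e$ come from that literature. Theorem 2 adapts both its upper and its lower bound, and Theorem 4 reuses the doubling. Doubling always loses a constant factor in size, so Theorem 1 requires a different construction.

## 3 Preliminaries

### 3.1 Split Conformal Prediction

Let $(X,Y)\sim P$, where $X$ lies in a finite metric space $\mathcal X$ and $Y$ in a finite label set. Digital images with any norm are an example. No bound below depends on the cardinality of either set. Logarithms are natural unless a base is shown.

A score $S(x,y)$ may use an independent random seed, as the score of Romano et al. (2020) does. Given $n$ calibration points, each with its own seed, split CP at level $\alpha$ computes the $\lceil (n+1)(1-\alpha)\rceil$-th smallest calibration score $Q$. It outputs $\{y:S(x,y)\le Q\}$.

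### 3.2 Adversarial training

Fix attack strengths $\epsilon_1<\dots<\epsilon_N$, and let $B_j(x)$ be the closed ball of radius $\epsilon_j$ about $x$. The list is arbitrary. Since $\mathcal X$ is finite, it may represent every possible strength.

For a model $f$ that outputs class probabilities, adversarial training at strength $\epsilon_j$ minimizes
$$R_j(f)=\mathbb E\max_{x'\in B_j(X)}\log\frac1{f_Y(x')}.$$

A *predictor* $C$ maps inputs to sets of labels and may use a seed. Its robust miscoverage is
$$\operatorname{err}_j(C)=\mathbb P\big(\exists x'\in B_j(X):\ Y\notin C(x')\big).$$
The attacker thus knows the label, the predictor and the seed. We use three notions of size:
$$\operatorname{avg}(C)=\mathbb E|C(X)|,\qquad \operatorname{len}(C)=\max_{x}\mathbb E|C(x)|,\qquad \operatorname{att}_j(C)=\mathbb E\max_{x'\in B_j(X)}|C(x')|.$$

For $\gamma\in(0,1)$, let $\operatorname{avg}^*_j(\gamma)$, $\operatorname{len}^*_j(\gamma)$ and $\operatorname{att}^*_j(\gamma)$ be their minima over all predictors with $\operatorname{err}_j(C)\le\gamma$. These minima are attained by compactness, are positive, and are nondecreasing in $j$. We call a minimizer a *specialist*.

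### 3.3 The Whole Pipeline

- **Training.** One score is fixed, without knowing which strength will occur.
- **Calibration.** The calibration inputs are attacked and a threshold is computed.
- **Testing.** The threshold is applied to an attacked test input.

A *chain* is a sequence of predictors with a common seed such that $D_1(x)\subseteq\dots\subseteq D_N(x)$ for every input and seed. For any score, the smallest threshold that achieves $\operatorname{err}_j\le\alpha$ is nondecreasing in $j$, so the calibrated sets form a chain. Our lower bounds for chains therefore apply to every way of training the score.

Conversely, a chain defines the score $S(x,y)=\min\{j:y\in D_j(x)\}$, with value $N+1$ if there is no such $j$. Split CP does not need to be told which member of the chain to use.

**Proposition 1.** *Suppose that i.i.d. calibration and test points are attacked separately by the same unknown rule, of strength at most $\epsilon_j$. Split CP with this score has coverage at least $1-\alpha$. If $\operatorname{err}_j(D_j)\le\alpha-1/n-t$ with $t>0$, then its output is contained in that of $D_j$ with probability at least $1-e^{-2nt^2}$ over the calibration data.*

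If calibration uses the score-maximizing attack of strength $\epsilon_j$, the same coverage holds against every test attack of strength at most $\epsilon_j$. It remains to understand how good a chain can be.

## 4 Main Results

We first study average and maximum size. We then allow the attacker to inflate the average size, and examine the training stage. All proofs are in the Appendix.

### 4.1 Efficiency of Split CP at the post-training stage

Our main theorem shows that nestedness need not cost anything in average size.

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\delta\ge0$.*

*(a) For every distribution there is a chain such that, for all $j$,*
$$\operatorname{avg}(D_j)\le(1+\delta)\operatorname{avg}_j^*(\gamma),\qquad \operatorname{err}_j(D_j)\le\gamma\Big(2+\log\frac{1+\delta}{\gamma+\delta}\Big).$$

*(b) Suppose $\kappa=\log\frac1{\gamma+\delta}\ge4$. There are a distribution on the real line and a list of strengths for which every chain with these size bounds has*
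$$\max_j\operatorname{err}_j(D_j)\ge\gamma(\kappa-2\log\kappa-4).$$

At $\delta=0$, the optimal worst-case miscoverage is therefore $(1+o(1))\gamma\log(1/\gamma)$ as $\gamma\to0$. For example, one score with $90\%$ robust coverage can be as small as the $98.4\%$ specialist at every strength.

There are two obvious ways to nest the specialists. Taking the union of the weaker ones preserves coverage but adds up their sizes. Taking the intersection of the stronger ones preserves size but adds up their errors. Algorithm 1 uses isotonic regression across strengths instead. This preserves a weighted sum of the sizes, and it discounts the errors of stronger specialists harmonically.

> **Algorithm 1: Isotonic merging**
>
> **Input:** predictors $C_1,\dots,C_N$, weights $a_1,\dots,a_N>0$, and $\theta,\gamma\in(0,1)$.
>
> 1. Put $A_j=a_j+\dots+a_N$. Divide $\{1,\dots,N\}$ into consecutive blocks, from the left. The block starting at $s$ ends at the largest $t$ with $A_t\ge(1-\theta)A_s$. Let $t_\ell$ be the last index of block $\ell$, and let $w_\ell$ be its total weight.
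> 2. For each $(x,y)$, put $c_\ell(x,y)=\mathbf 1\{y\in C_{t_\ell}(x)\}$ and
> $$F_\ell(x,y)=\max_{r\le\ell}\ \min_{u\ge\ell}\ \frac{\sum_{i=r}^u w_ic_i(x,y)}{\sum_{i=r}^u w_i}.$$
> 3. Draw one independent $V$ uniformly from $(0,1)$. For $j$ in block $\ell$, output
> $$D_j(x)=\{y:V\le(1-\gamma)F_\ell(x,y)\}.$$

A minimax argument over the weights turns the weighted size bound into a bound at each strength. The coverage bound holds for all weights, so choosing them involves only the distribution of unlabeled inputs.

We next ask for the specialists' coverage exactly.

**Theorem 2.** *Let $\gamma\in(0,1)$.*

*(a) For every distribution there is a chain with $\operatorname{err}_j(D_j)\le\gamma$ and $\operatorname{avg}(D_j)\le e\cdot\operatorname{avg}^*_j(\gamma)$ for all $j$. The same statement holds for $\operatorname{len}$.*

*(b) For $\operatorname{avg}$, the factor $e$ cannot be replaced by any smaller constant, even on the real line.*

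Recalibration is essential here. Test-time certificates, such as that of Gendler et al. (2022), start from a predictor $C$ calibrated on clean data. They output a set containing
$$C^{(j)}(x')=\bigcup_{x\in B_j(x')}C(x).$$

**Proposition 2.** *For every $\gamma\in(0,1)$ and $\rho<\infty$, there is a distribution on the real line with the following property. Every $C$ with clean miscoverage at most $\gamma$ has $\operatorname{avg}(C^{(j)})>\rho\operatorname{avg}_j^*(\gamma)$ for some $j$.*

The size $\operatorname{len}$ bounds the expected set size at every input, including attacked ones. Matching it exactly is much more expensive than matching the average.

**Theorem 3.** *Let $0<\gamma\le1/e$ and $\theta=\sqrt{\gamma\log(1/\gamma)}$.*

*(a) For every distribution there is a chain with $\operatorname{len}(D_j)\le\operatorname{len}_j^*(\gamma)$ and $\operatorname{err}_j(D_j)\le4\theta$ for all $j$.*

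*(b) For all sufficiently small $\gamma$, there is a distribution on a finite metric space for which every chain with these size bounds has $\max_j\operatorname{err}_j(D_j)\ge\theta/5$.*

**Remark.** The constructions do not require optimal specialists. They apply to any predictors with $\operatorname{err}_j(C_j)\le\gamma$ and nondecreasing size bounds, and they compete with those bounds.

### 4.2 Impact of adversarial training at the training stage

Qian and Xing (2025) report average sizes on attacked inputs. The worst-case version of this quantity is $\operatorname{att}_j$, and it presents a new difficulty. A weak specialist may output a very large set at a rare input. A chain keeps that set, and a stronger attacker may be able to move most of the data there.

**Theorem 4.** *Let $\gamma,\eta\in(0,1)$.*

*(a) For every distribution there is a chain such that, for all $j$,*
$$\operatorname{err}_j(D_j)\le\gamma+\eta,\qquad \operatorname{att}_j(D_j)\le\frac{2}{\eta\log(1/\eta)}\operatorname{att}_j^*(\gamma).$$

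*(b) For fixed $\gamma$ and sufficiently small $\eta$, the numerator $2$ cannot be replaced by $1/50$, even on the real line.*

For this notion of size, ordinary adversarial training supplies nearly all that is needed.

**Theorem 5.** *Let $\eta\in(0,1)$, and suppose that $R_j(f)\le\inf_gR_j(g)+\eta/6$, where the infimum is over all models. For any $\gamma\in(0,1)$, put $k=\operatorname{att}_j^*(\gamma)$. Then the predictor*
$$x\mapsto\{y:f_y(x)\ge\eta/(2k)\}$$
*has $\operatorname{err}_j\le\gamma+\eta$ and outputs at most $2k/\eta$ labels at every input.*

*Given such a model for each strength, these predictors can be merged into a chain with $\operatorname{err}_j(D_j)\le\gamma+\eta$ and $\operatorname{att}_j(D_j)\le(2e/\eta)\operatorname{att}_j^*(\gamma)$ for all $j$.*

The first predictor thresholds the score $1-f_y(x)$ used by Qian and Xing. By Theorem 4(b), the guarantee for the merged chain is within a factor $O(\log(1/\eta))$ of the best guarantee available to any training method.

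## 5 Conclusion

One score can serve every attack strength. In average size, the sharp price is either a factor $e$ in size or a factor $(1+o(1))\log(1/\gamma)$ in miscoverage. Neither depends on the dimension, the number of classes or the range of strengths.

These results are theoretical. They do not make robust training computationally easy, and the merged score is randomized and evaluates several predictors. They also give no coverage guarantee when the test attack is stronger than the calibration attack. The exact trade-off curve between Theorems 1 and 2 remains open.

## Appendix A: Proofs

We repeatedly use that $\operatorname{err}_j(C)\le\operatorname{err}_i(C)$ and $\operatorname{att}_j(C)\le\operatorname{att}_i(C)$ whenever $j\le i$.

### A.1 Lemmas 1 and 2

**Lemma 1.** *Let $0<k_1\le\dots\le k_N$, $\Lambda\ge1$ and $b>1$. Let $\operatorname{cost}_j$ denote one of $\operatorname{avg}$, $\operatorname{len}$ or $\operatorname{att}_j$. Suppose that $\operatorname{err}_i(C_i)\le\beta$ for all $i$, and that*
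$$\operatorname{cost}_j(C_i)\le k_i\quad(i\ge j),\qquad \operatorname{cost}_j(C_i)\le\Lambda k_i\quad(i<j).$$
*Then there is a chain with $\operatorname{err}_j(D_j)\le\beta$ and $\operatorname{cost}_j(D_j)\le k_j(b-1+\Lambda)/\log b$ for all $j$.*

*Proof.* Draw $U$ uniformly from $[0,1)$, independently of all seeds, and form the grid $\{b^{U+m}:m\in\mathbb Z\}$. Select the index $i$ if $[k_i,k_{i+1})$ contains a grid point, where $k_{N+1}=\infty$. Let $j^+$ be the first selected index that is at least $j$. Let $D_j$ be the union of $C_i$ over selected $i\le j^+$. This is a chain, and $D_j\supseteq C_{j^+}$ gives the error bound.

Let $Z$ be the smallest grid point that is at least $k_j$. It lies in $[k_{j^+},k_{j^++1})$, so $k_{j^+}\le Z$. Every other index $i$ in the union satisfies $i<j$ and has its own grid point in $[k_i,k_j)$. The sum of these $k_i$ is therefore at most $Z/(b-1)$.

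Conditionally on $U$, the cost is at most $Z(1+\Lambda/(b-1))$. Since $\log_b(Z/k_j)$ is uniform on $[0,1)$, we have $\mathbb EZ=k_j(b-1)/\log b$. Each of the three costs is at most the average of its conditional values, which finishes the proof. ∎

The next distribution is used in three lower bounds. Fix $\gamma\in(0,1)$, integers $1\le K_1\le\dots\le K_N$, and $p>0$ with $Np\le\min\{\gamma,1-\gamma\}$. Put $\epsilon_j=4^{j-1}$, and place mass on the real line as follows, using disjoint label sets:

- At $4^i$, for $1\le i\le N$, place mass $p$ with a uniform label from a group of $K_i$ labels.
- At $0$, place mass $1-\gamma-p$ with label $0$.
- At $0$, also place mass $\gamma-(N-1)p$ with a uniform label from $\lceil K_1/p\rceil$ further labels, which we call *rare*.

For a chain, let $u_{ij}$ be the expected fraction of group $i$ that belongs to $D_j(4^i)$. It is nondecreasing in $j$.

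**Lemma 2.** *For this distribution, $\operatorname{avg}^*_j(\gamma)\le\operatorname{att}^*_j(\gamma)\le1+pK_j$. If $\operatorname{err}_j(D_j)\le\gamma+\eta$ with $\eta\ge0$, then*
$$p\sum_iK_iu_{ij}\le\operatorname{avg}(D_j),\qquad \sum_{i\ge j}u_{ij}\ge1-\frac\eta p-\frac{2\operatorname{avg}(D_j)}{K_1}.$$

*Proof.* Output label $0$ everywhere, and add group $j$ on $B_j(4^j)$. This robustly covers mass $1-\gamma$. No other atom can reach that ball with an attack of strength $\epsilon_j$. This proves the bound on the optima.

The first displayed inequality counts part of the average size. For the second, note that the origin has mass at least $1/2$, so $\mathbb E|D_j(0)|\le2\operatorname{avg}(D_j)$. Each rare label, and each label in a group $i<j$, has mass at most $p/K_1$. It is robustly covered only if it belongs to $D_j(0)$. Hence
$$1-\gamma-\eta\le(1-\gamma-p)+p\sum_{i\ge j}u_{ij}+\frac{2p}{K_1}\operatorname{avg}(D_j).\qquad∎$$

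### A.2 Proof of Proposition 1

The attacked calibration and test scores are i.i.d., so the usual rank argument gives coverage. If calibration uses the score-maximizing attack, replacing the test attack by any other attack within $B_j$ can only decrease the test score.

Each calibration score is at most $j$ with probability at least $1-\alpha+1/n+t$. If $Q>j$, the number of such scores is less than $(n+1)(1-\alpha)\le n(1-\alpha+1/n)$. Hoeffding's inequality bounds the probability of this event by $e^{-2nt^2}$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Put $k_j=\operatorname{avg}_j^*(\gamma)$ and $\theta=(\gamma+\delta)/(1+\delta)$. Run Algorithm 1 on the specialists, with any positive weights.

Step 2 is the max–min formula for the weighted least-squares nondecreasing fit to $(c_\ell)$. This fit preserves the weighted sum (Barlow et al., 1972, Chapter 1). Thus $F_\ell\in[0,1]$ is nondecreasing in $\ell$, the output is a chain, and
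$$\sum_\ell w_\ell F_\ell(x,y)=\sum_\ell w_\ell c_\ell(x,y).\tag{1}$$

*Coverage.* Let block $\ell$ start at $s$. By the choice of its endpoint, $A_{t_\ell+1}<(1-\theta)A_s$, where $A_{N+1}=0$. Consequently $w_\ell>\theta A_s=\theta\sum_{i\ge\ell}w_i$.

For $i\ge\ell$, put $h_i=w_i/(w_\ell+\dots+w_i)$. Then $h_\ell=1$, and for $i>\ell$,
$$h_i\le\log\frac{w_\ell+\dots+w_i}{w_\ell+\dots+w_{i-1}}.$$
These logarithms telescope, so $\sum_{i\ge\ell}h_i\le1+\log(1/\theta)$.

Taking $r=\ell$ in the definition of $F_\ell$ gives
$$1-F_\ell\le\max_{u\ge\ell}\frac{\sum_{i=\ell}^uw_i(1-c_i)}{\sum_{i=\ell}^uw_i}\le\sum_{i\ge\ell}h_i(1-c_i).$$
Let $j$ belong to block $\ell$. Since $t_i\ge j$ for every $i\ge\ell$,
$$\mathbb E\max_{x'\in B_j(X)}\big(1-c_i(x',Y)\big)=\operatorname{err}_j(C_{t_i})\le\gamma.$$
The same $V$ is used at all inputs. Therefore
$$\operatorname{err}_j(D_j)=1-(1-\gamma)\,\mathbb E\min_{x'\in B_j(X)}F_\ell(x',Y)\le\gamma\big(2+\log(1/\theta)\big).\tag{2}$$

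*Weighted size.* Put $k_0=0$, and let $s(j)$ be the first index of the block containing $j$. Then $A_{s(j)}\le A_j/(1-\theta)$. Since $k_j$ is nondecreasing, summation by parts gives
$$\sum_\ell w_\ell k_{t_\ell}=\sum_j(k_j-k_{j-1})A_{s(j)}\le\frac1{1-\theta}\sum_j(k_j-k_{j-1})A_j=\frac1{1-\theta}\sum_ja_jk_j.$$
By (1) and the identity $1-\theta=(1-\gamma)/(1+\delta)$,
$$\sum_ja_j\operatorname{avg}(D_j)=(1-\gamma)\sum_\ell w_\ell k_{t_\ell}\le(1+\delta)\sum_ja_jk_j.\tag{3}$$

*Removing the weights.* A randomized chain is a probability distribution on finitely many deterministic chains. Errors and average sizes are linear in this distribution. Hence the chains satisfying the bound (2) for every $j$ form a compact convex set $\mathcal D$. The minimax theorem gives
$$\min_{D\in\mathcal D}\max_j\big[\operatorname{avg}(D_j)-(1+\delta)k_j\big]
=\max_a\min_{D\in\mathcal D}\sum_ja_j\big[\operatorname{avg}(D_j)-(1+\delta)k_j\big],$$
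where $a$ ranges over probability vectors. By (3), the inner minimum on the right is nonpositive for positive $a$. By continuity it is nonpositive for all $a$. This proves (a).

**Part (b).** Let $N=\lfloor e^\kappa/(3\kappa^2)\rfloor\ge1$, let $H_j=\sum_{i\le j}1/i$, and write $H=H_N$. Then $H\le\kappa$, so
$$3NH^2(\gamma+\delta)\le1.\tag{4}$$
Put $K=\lceil2/\gamma\rceil$, $\epsilon_j=3^j$ and $x_i=i\,3^{N+3}$. For each $1\le i\le N$, create the following atoms.

| Location | Mass | Label |
|---|---|---|
| $x_i$ | $\gamma$ | uniform on $\{1,\dots,K\}$ |
| $v_{i\tau}=x_i+3^\tau$, for $1\le\tau\le i$ | $\gamma H/(i-\tau+1)$ | $0$ |
| $z_i=x_i+3^{i+1}$ | $\gamma H$ | uniform on $\{1,\dots,K\}$ |

Their total mass is at most $3N\gamma H^2\le1$. Put the remaining mass at the origin, with label $0$. Atoms with different indices $i$ are more than $\epsilon_N$ from each other and from the origin. Moreover,
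$$v_{i\tau}\in B_j(x_i)\iff\tau\le j,\qquad v_{i\tau}\in B_j(z_i)\iff i<j.$$

*A small predictor for each strength.* Let $\Omega_j$ consist of all $x_i$, all $z_i$, and all $v_{i\tau}$ with $\tau\le j$. Let $M_j$ be its mass.

Output label $0$ everywhere. Add labels $1,\dots,K$ on every $B_j(z_i)$, and on every $B_j(x_i)$ with $i\ne j$. Only the atom $x_j$ is not robustly covered. Among the atoms, the added labels appear only in $\Omega_j$, and never at the points $v_{j\tau}$. These points have total mass $\gamma HH_j$, so
$$\operatorname{avg}_j^*(\gamma)\le1+K(M_j-\gamma HH_j).\tag{5}$$

*What a chain must omit.* Take a chain with the stated size bounds, and put $\alpha=\max_j\operatorname{err}_j(D_j)$. Let $m_j(x)$ be the expected fraction of labels $1,\dots,K$ missing from $D_j(x)$. Define
$$\Sigma_j=\sum_{x\in\Omega_j}\mathbb P(X=x)\,m_j(x).$$
We have $\operatorname{avg}(D_j)\ge K(M_j-\Sigma_j)$. Comparing with (5), and using (4),
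$$\Sigma_j\ge\gamma HH_j-\delta M_j-\frac{1+\delta}K\ge\gamma(HH_j-2).\tag{6}$$

*What these omissions cost.* Let $q_{ij}$ and $r_{ij}$ be the robust miscoverage of $D_j$ at strength $\epsilon_j$, conditionally on $X=x_i$ and on $X=z_i$, respectively. Then
$$\gamma\sum_i(q_{ij}+Hr_{ij})\le\alpha\qquad\text{for every }j.\tag{7}$$
In particular, the atoms $x_i$ and $z_i$ together contribute at most $\alpha$ to $\Sigma_j$.

If $i<j$, then $m_j(v_{i\tau})\le r_{ij}$. If $\tau\le j\le i$, nestedness gives $m_j(v_{i\tau})\le m_\tau(v_{i\tau})\le q_{i\tau}$. Hence
$$\Sigma_j\le\alpha+\gamma H\Big[\sum_{i,\tau:\ \tau\le j\le i}\frac{q_{i\tau}}{i-\tau+1}+H\sum_{i<j}r_{ij}\Big].$$

Sum over $j$. Each $q_{i\tau}$ with $\tau\le i$ occurs exactly $i-\tau+1$ times, so (7) gives $\sum_j\Sigma_j\le N\alpha(1+H)$. Also $\sum_jH_j=(N+1)H-N\ge N(H-1)$. Combining these facts with (6),
$$\alpha(1+H)\ge\gamma(H^2-H-2)=\gamma(H+1)(H-2).$$
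Finally, $H\ge\log(N+1)\ge\kappa-2\log\kappa-\log3$. This proves (b). ∎

### A.4 Proof of Theorem 2 and Proposition 2

**Theorem 2(a).** Apply Lemma 1 to the specialists, with $\Lambda=1$ and $b=e$.

**Theorem 2(b).** Fix a proposed factor $\rho$ and an integer $L\ge2$. Use the distribution of Lemma 2 with $N=L^3$ and $K_i=\lceil Le^{i/L}/p\rceil$. Then $\operatorname{avg}_j^*(\gamma)\le(L+2)e^{j/L}$. Choose $p$ small enough that
$$2\rho(L+2)e^{N/L}/K_1\le1/L.\tag{8}$$
By Lemma 2, a chain with errors at most $\gamma$ and size factor $\rho$ satisfies, for all $j$,
$$\sum_{i\ge j}u_{ij}\ge1-\frac1L,\qquad \sum_iu_{ij}e^{(i-j)/L}\le\rho\Big(1+\frac2L\Big).\tag{9}$$

Write $u_{ij}=\sum_{\tau\le j}\Delta_{i\tau}$ with $\Delta_{i\tau}\ge0$, and put $N'=N-L^2$. Summing the first inequality of (9) over $j\le N'$ gives
$$N'(1-1/L)\le\sum_i\ \sum_{\tau\le\min(i,N')}\Delta_{i\tau}(i-\tau+1).$$
For $\tau\le\min(i,N')$, comparison with an integral and the bound $e^x\ge ex$ give
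$$\sum_{j=\tau}^Ne^{(i-j)/L}\ge L(1-e^{-L})e^{(i-\tau)/L}\ge e^{1-1/L}(1-e^{-L})(i-\tau+1).$$
Summing the second inequality of (9) over all $j$ now yields
$$\rho\ge e^{1-1/L}(1-e^{-L})\frac{(1-1/L)^2}{1+2/L}.$$
The right side tends to $e$, so every $\rho<e$ fails for large $L$.

**Proposition 2.** Use the same distribution, and suppose that every $C^{(j)}$ has size factor at most $\rho$. All rare labels in $C(0)$ belong to $C^{(N)}(0)$. So do all labels in $C(4^i)$ for $i<N$.

As in Lemma 2, these labels account for clean coverage at most $2p\operatorname{avg}(C^{(N)})/K_1$, which is at most $p/L$ by (8). Thus $C(4^N)$ contains an expected fraction at least $1-1/L$ of group $N$. It follows that
$$(L-1)e^{N/L}\le\operatorname{avg}(C^{(1)})\le\rho(L+2)e^{1/L},$$
which is false for large $L$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Put $k_j=\operatorname{len}_j^*(\gamma)$ and $m=\lceil\log(1/\theta)/\theta\rceil$. For $s\in\mathbb Z$, let $G_s$ be the specialist of largest index $i$ with $k_i\le e^{\theta s}$. If there is none, let $G_s$ output the empty set. Define
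$$\ell_j=\lceil\theta^{-1}\log k_j\rceil,\qquad E_j=\bigcup_{r\le\ell_j}\ \bigcap_{s=r}^{r+m-1}G_s.$$
These predictors form a chain. The term $r=\ell_j$ and a union bound give $\operatorname{err}_j(E_j)\le m\gamma$.

Every interval $\{r,\dots,r+m-1\}$ in the union contains one of $\ell_j,\ell_j-m,\ell_j-2m,\dots$. Therefore
$$\operatorname{len}(E_j)\le\frac{e^{\theta\ell_j}}{1-e^{-\theta m}}\le\frac{e^\theta}{1-\theta}k_j.$$
Keep the whole chain with probability $e^{-\theta}(1-\theta)\ge1-2\theta$, and otherwise output empty sets. The resulting sizes are at most $k_j$, and the errors are at most $2\theta+m\gamma$. Since $\theta\ge\sqrt\gamma$, we have $m\gamma\le\gamma+\theta/2\le2\theta$.

**Part (b).** Put $L=\lceil1/\theta\rceil$, $N=\lfloor L\log L\rfloor$ and $k_j=L^{N+1}(1+1/L)^j$. For $j\le N$, the numbers $k_j/L$ are integers and are at most $k_1$. As $\gamma\to0$, we have $N\gamma=(\frac12+o(1))\theta$.

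Create the following points, with disjoint label sets:

- For each $i\le N$, an atom $x_i$ of mass $\gamma$, whose label is uniform on $k_i/L$ labels.
- A set $\mathcal Z$ of $k_N$ atoms that share the remaining mass equally, each with its own label.
- A point $v_{i,T}$ of mass zero, for each $i\le N$ and each $T\subseteq\mathcal Z$ of size $k_i$.

Choose $1\le\epsilon_1<\dots<\epsilon_N<2$. Put $v_{i,T}$ at distance $\epsilon_1$ from $x_i$, and at distance $\epsilon_i$ from each point of $T$. Set all other distances between distinct points to $2$. All these distances lie in $[1,2]$, so they define a metric.

At strength $\epsilon_j$, include each atom's labels on its ball, omitting only the atom $x_j$. The error is $\gamma$. The set at $v_{i,T}$ has size $k_i/L$ if $i>j$, size $k_j$ if $i=j$, and size $k_i+k_i/L=k_{i+1}$ if $i<j$. The sets at the atoms have size at most $k_1$. Hence $\operatorname{len}_j^*(\gamma)\le k_j$.

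Now take a chain with $\operatorname{len}(D_j)\le k_j$, and suppose $\operatorname{err}_1(D_1)<N\gamma/2$. Then some $x_i$ is robustly covered by $D_1$ with conditional probability at least $1/2$. By nestedness, each $D_i(v_{i,T})$ contains at least $k_i/(2L)$ labels of $x_i$ in expectation. It must therefore omit at least $k_i/(2L)$ labels of $T$ in expectation.

Averaging over $T$ gives $\operatorname{err}_i(D_i)\ge(1-N\gamma)/(2L)$. In either case,
$$\max_j\operatorname{err}_j(D_j)\ge\min\Big\{\frac{N\gamma}2,\frac{1-N\gamma}{2L}\Big\}=\Big(\frac14+o(1)\Big)\theta.\qquad∎$$

### A.6 Proof of Theorem 4

**Part (a).** Put $k_j=\operatorname{att}_j^*(\gamma)$. Replace the output of specialist $j$ by the empty set whenever its size exceeds $k_j/\eta$. By Markov's inequality, this adds at most $\eta$ to its robust miscoverage.

Lemma 1 applies with $\Lambda=b=1/\eta$. The resulting size factor is at most $2/(\eta\log(1/\eta))$.

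**Part (b).** Use the distribution of Lemma 2 with $p=2\eta$, $N=\lceil\log_2(1/p)\rceil$ and $K_i=\lceil2^i/p\rceil$. This is admissible for small $\eta$, and $\operatorname{att}_j^*(\gamma)\le2^{j+1}$.

Suppose a chain has errors at most $\gamma+\eta$ and size factor $\rho$. Then $\operatorname{avg}(D_1)\le4\rho$, so Lemma 2 gives
$$\sum_iu_{i1}\ge\tfrac12-4\rho p,\qquad u_{N1}\le4\rho\,2^{-N}\le4\rho p.$$

For $i<N$, an attack of strength $\epsilon_{i+1}$ can move the origin, which has mass at least $1/2$, to $4^i$. Since $D_{i+1}\supseteq D_1$,
$$\tfrac12K_iu_{i1}\le\operatorname{att}_{i+1}(D_{i+1})\le\rho\,2^{i+2}.$$
Thus $u_{i1}\le8\rho p$. Summing gives $1/2\le8\rho pN$. Since $N\le\log_2(1/\eta)$,
$$\rho\ge\frac{\log2}{32\,\eta\log(1/\eta)}>\frac1{50\,\eta\log(1/\eta)}.\qquad∎$$

### A.7 Proof of Theorem 5

The argument is modeled on the competitive optimality of logarithmic investment (Bell and Cover, 1980). Put $s=\eta/(2k)$ and $\phi=\min_{x'\in B_j(X)}f_Y(x')$. The loss $R_j(f)$ is finite, so $\phi>0$ almost surely.

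Let $C$ be a specialist for $\operatorname{att}_j$, and fix its seed. Define a competing model
$$g_y(x)=\frac{f_y(x)+s\mathbf 1\{y\in C(x)\}}{1+s|C(x)|}.$$
Let $T$ be the event that $C$ robustly covers $(X,Y)$, and put $M=\max_{x'\in B_j(X)}|C(x')|$. Then
$$\min_{x'\in B_j(X)}g_Y(x')\ge\frac{\phi+s\mathbf 1_T}{1+sM}.$$
Near-optimality of $f$ gives
$$-\frac\eta6\le R_j(g)-R_j(f)\le s\,\mathbb EM-(\log2)\,\mathbb P(T,\ \phi<s).$$

Average over the seed. Then $\mathbb EM=k$ and $\mathbb P(T^c)\le\gamma$, so
$$\mathbb P(\phi<s)\le\gamma+\frac{\eta/2+\eta/6}{\log2}<\gamma+\eta.$$
The left side is the robust miscoverage of $\{y:f_y(x)\ge s\}$. This set has at most $1/s=2k/\eta$ labels, because the probabilities sum to one.

For the last assertion, apply Lemma 1 to these predictors with $k_j=2\operatorname{att}_j^*(\gamma)/\eta$, $\Lambda=1$ and $b=e$. ∎
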